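\documentclass[letter]{jpsj2}
\usepackage{amsmath,amssymb}
\newcommand{\llangle}{\langle\kern-.23em\langle}
\newcommand{\rrangle}{\rangle\kern-.23em\rangle}
\newcommand{\ef}[1]{\llangle #1\rrangle}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tO}{\tilde O}

\title{Generating Functional Analysis of Continuous Hopfield Model Can Fail without Third Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\inst{}
\abst{
The generating functional analysis (GFA) of the parallel dynamics of the continuous Hopfield model has been formulated for an arbitrary transfer function. We show how far this generality extends. For every loading rate $0<\alpha\le0.22$, we give an odd entire transfer function and a two-valued initial state for which the GFA predicts, at all times, overlap $1$, no retarded self-interaction, and finite moments of every order below three. The overlap of the actual network nevertheless diverges at the third step in the large-system limit, for both binary and Gaussian uncondensed patterns. For Gaussian uncondensed patterns the exponent is sharp: with a nonzero i.i.d.\ initial state, finite third moments make the GFA exact at fixed times for every Borel transfer function that is not almost everywhere constant. For independent asymmetric Gaussian couplings, any moment of order above two suffices.
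}
\kword{generating functional analysis, continuous Hopfield model, retarded self-interaction, statistical neurodynamics, moment condition}

\begin{document}
\maketitle

%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~

Associative memories and many iterative inference algorithms alternate between multiplication by a random matrix and a componentwise nonlinear map. The generating functional analysis (GFA) reduces such a system to a stochastic process for a single site \cite{Coolen}. The reduced equations involve only first and second moments, and they make sense without any regularity of the nonlinear map. It is therefore natural to expect them to be correct whenever they have a finite solution.

Gardner {\it et al.} calculated the first steps of the parallel dynamics of the binary Hopfield model \cite{Hopfield,Gardner}. Mimura derived the GFA equations of the continuous model for an arbitrary transfer function \cite{Mimura}. He also showed that they reduce to the statistical neurodynamics (SND) \cite{Okada} if the retarded self-interaction is dropped. Kabashima and Mimura applied the method to nonmonotonic neurons \cite{KM}.

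Rigorous derivations of equations of this type restrict the nonlinear map. Bolthausen introduced a Gaussian conditioning argument, which Bayati and Montanari developed for Lipschitz maps \cite{Bolthausen,BM}. Extensions to general first-order methods and to non-Gaussian matrices also work with Lipschitz maps \cite{CCM,WZF,Dandi,DK}. Fan allowed derivatives of polynomial growth \cite{Fan}. The closest results to ours are those of Yang, who treated measurable maps and Gaussian matrices. He assumed a bound of the form $\exp(K|x|^{2-\epsilon}+K)$ when no matrix is used together with its transpose \cite{Yang1}, and a polynomial bound when one is \cite{Yang3}. To our knowledge, the point at which the equations cease to be correct has not been located.

In this letter, we locate it at the third moment. We first give a counterexample in the model of ref.~\citen{Mimura}, with an explicit entire transfer function. We then prove that, for Gaussian uncondensed patterns, no counterexample has finite third moments. This proof uses neither continuity nor a growth bound.

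%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~

The network has $N$ real variables, which are updated by
\begin{equation}
\sigma_i(t+1)=f(u_i(t)),\qquad u(t)=J\sigma(t),\qquad
J_{ij}=\frac1N\sum_{\mu=0}^{P}(\xi_i^\mu\xi_j^\mu-\delta_{ij}),
\label{eq:model}
\end{equation}
with $P=\lfloor\alpha N\rfloor$ and $\alpha>0$. The pattern to be retrieved is $\xi^0=\mathbf 1=(1,\dots,1)$. For odd $f$, a gauge transformation reduces any binary $\xi^0$ to this case. The components of the other patterns are independent. They are either all uniform on $\{\pm1\}$ (the {\it binary case}, where $J_{ii}=0$, as in ref.~\citen{Mimura}) or all standard normal (the {\it Gaussian case}). The $\sigma_i(0)$ are i.i.d.\ and independent of the patterns.

We put $\xi_i=(\xi_i^1,\dots,\xi_i^P)$, and $A$ denotes the $N\times P$ matrix with rows $\xi_i/\sqrt N$. For $x\in\mathbb R^N$ we write $\av{x}=N^{-1}\sum_ix_i$. Functions and products of vectors are taken componentwise, and $|\cdot|$ is the Euclidean norm. The overlap and the correlation are $m_N(t)=\av{\sigma(t)}$ and $C_N(t,s)=\av{\sigma(t)\sigma(s)}$. The letter $z$ denotes a standard normal variable, $Dz$ its law, and $K$ a constant that may change from line to line. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$.

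The GFA \cite{Mimura} replaces eq.~(\ref{eq:model}) by the effective process
\begin{equation}
\sigma(t+1)=f(u(t)),\qquad u(t)=m(t)+\sqrt\alpha\,v(t)+\sum_{s<t}\Gamma(t,s)\sigma(s).
\label{eq:gfa1}
\end{equation}
Here $v$ is a centered Gaussian process with covariance $R$, independent of $\sigma(0)$. With $\ef{\cdots}$ denoting the average over this process, $m(t)=\ef{\sigma(t)}$, $C(t,s)=\ef{\sigma(t)\sigma(s)}$, and
\begin{gather}
R=(1-G)^{-1}C(1-G^{\top})^{-1},\qquad \Gamma=\alpha(1-G)^{-1}G,\notag\\
\sum_{s<t}G(t,s)R(s,s')=\alpha^{-1/2}\ef{\sigma(t)v(s')}\qquad(s'<t),
\label{eq:gfa2}
\end{gather}
where $G(t,s)=0$ for $s\ge t$. These equations determine the process step by step as long as second moments are finite and $R$ is invertible. The last term of eq.~(\ref{eq:gfa1}) is the retarded self-interaction.

%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~

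We now construct the example. Fix $0<\alpha\le0.22$ and $p>2$, and consider the nonmonotonic transfer function
\begin{equation}
f_p(x)=c_1x-c_3x^3-\varepsilon xe^{\kappa x^2},\qquad \kappa=\frac1{2p\Delta^2}.
\label{eq:f}
\end{equation}
With $\nu$ denoting the law of $1+\Delta z$, we require
\begin{equation}
\int f_p\,d\nu=1,\qquad \int f_p'\,d\nu=0,\qquad q\equiv\int f_p^2\,d\nu=\frac{\Delta^2}{\alpha}.
\label{eq:tune}
\end{equation}
The integrals converge because $p>2$. The first two conditions are linear in $(c_1,c_3)$ and determine them as continuous functions of $(\Delta,\varepsilon)$. At $\varepsilon=0$ they give
\[
c_1=\tfrac32(1+\Delta^2),\qquad c_3=\tfrac12,\qquad q=1+\tfrac92\Delta^4+\tfrac32\Delta^6 .
\]
Then $\Delta^2/q$ is less than $\alpha$ at $\Delta^2=\alpha/2$, and equals $0.4/1.816>0.22$ at $\Delta^2=0.4$. By the intermediate value theorem, eq.~(\ref{eq:tune}) has a solution with $c_3>1/4$ for every sufficiently small $\varepsilon>0$. We fix one. Note that $q>1$, and that $f_p'''\le-6c_3<-3/2$ everywhere.

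The initial state is a partly erased and rescaled copy of the pattern:
\begin{equation}
\Pb(\sigma_i(0)=q)=1/q,\qquad \Pb(\sigma_i(0)=0)=1-1/q.
\label{eq:cue}
\end{equation}

\medskip\noindent
{\bf Theorem 1.} {\it Let $0<\alpha\le0.22$ and $p>2$, and take $f=f_p$ with the initial state (\ref{eq:cue}).

(a) The GFA equations have a solution for all times, with $G=\Gamma=0$, $m(t)=1$ and $C(t,t)=q$. For $t\ge1$ and $r>0$, the moment $\ef{|\sigma(t)|^r}$ is finite if and only if $r<p$.

(b) If $2<p\le3$, then in both the binary and the Gaussian case there is $c>0$ such that w.h.p.}
\[
|m_N(3)|\ge\exp\bigl(e^{c\sqrt{\log N}}\bigr).
\]

\noindent
In particular, the GFA fails for $f_3$, although all its moments of order below three are finite. The next theorem is the converse.

\medskip\noindent
{\bf Theorem 2.} {\it Consider the Gaussian case with any $\alpha>0$ and any fixed $T$. Let $f$ be a Borel function that is not Lebesgue almost everywhere constant, and let $\ef{\sigma(0)^2}>0$. Suppose that $\ef{|\sigma(t)|^3}<\infty$ for $0\le t\le T$. Then every Borel function $\phi$ of $(\sigma(0),u(0),\dots,u(T))$ with $\ef{|\phi|^{3/2}}<\infty$ satisfies
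\[
\frac1N\sum_{i=1}^N\phi(\sigma_i(0),u_i(0),\dots,u_i(T))=\ef{\phi}+o_{\Pb}(N^{-1/3}).
\]
In particular, $m_N(t)\to m(t)$ and $C_N(t,s)\to C(t,s)$ in probability for $s,t\le T$.}

\medskip
Thus, for the family (\ref{eq:f}) in the Gaussian case, the GFA is correct at every fixed time when $p>3$ and wrong at the third step when $p\le3$.

The exponent has a simple origin. The largest output at time $1$ has size $M\approx N^{1/p}$. This one neuron shifts $C_N(1,1)$, and with it the coefficient of the retarded self-interaction, by about $M^2/N$. The shift vanishes as $N\to\infty$. However, it multiplies the neuron's own output and produces a field of size $M^3/N$, which the GFA does not contain.

%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~

We first prove Theorem 1. For part (a), eq.~(\ref{eq:cue}) gives $m(0)=1$ and $C(0,0)=q$. Suppose that $m(t)=1$, $C(t,t)=q$, and $G$ vanishes up to time $t$. Then $u(t)=1+\sqrt\alpha v(t)$ has law $\nu$. Equation (\ref{eq:tune}) gives $m(t+1)=1$ and $C(t+1,t+1)=q$, and Gaussian integration by parts gives $G(t+1,s)=\delta_{st}\int f'd\nu=0$. Finally, the $r$th moment is finite exactly when
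\[
\int_1^\infty x^r\exp\Bigl[\frac{rx^2}{2p\Delta^2}-\frac{(x-1)^2}{2\Delta^2}\Bigr]dx<\infty,
\]
that is, when $r<p$.

Part (b) is proved in five steps, using cavity expansions \cite{MPV}. We write $\tO(b_N)$ for a quantity bounded w.h.p.\ by $b_N$ times a fixed power of $\log N$. All $\tO$, $O_{\Pb}$ and $o_{\Pb}$ bounds in this proof hold simultaneously for all site indices. We put $L=\Delta\sqrt{2\log N}$, so that $e^{\kappa L^2}=N^{1/p}$.

For both pattern laws, w.h.p.
\begin{equation}
\|A\|+\|J\|\le K,\qquad \max_{i,j}|J_{ij}|\le K\sqrt{\frac{\log N}{N}},\qquad \max_i\sum_jJ_{ij}^4\le\frac KN .
\label{eq:basic}
\end{equation}
The first two bounds are standard \cite{Vershynin}. For the third, condition on $\xi_i$ with $|\xi_i|^2\le2P$. The variables $N^2J_{ij}^4$, $j\ne i$, are then i.i.d.\ with bounded moments. Their average has fourth central moment $O(N^{-2})$, which permits a union bound over $i$.

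Since $p>2$, we can choose $\kappa'>\kappa$ and $\Delta'>\Delta$ with $4\kappa'\Delta'^2<1$. Put $F(x)=e^{\kappa'x^2}$. Each derivative of $f$, evaluated within a bounded distance of $x$, is at most $KF(x)$ in modulus. For both pattern laws and any fixed $y\in\mathbb R^P$,
\begin{equation}
\Pb(|\xi_i\cdot y|>x)\le2e^{-x^2/2|y|^2},
\qquad\text{so}\qquad
\sup_{N}\sup_{|y|\le\Delta'}\E F(k+|\xi_i\cdot y|)^2<\infty
\label{eq:subg}
\end{equation}
for every constant $k$.

\smallskip
{\it Step 1: the fields at time $0$.} Let $x_\mu=N^{-1/2}\sum_j\xi_j^\mu\sigma_j(0)$ and $y=(x_\mu/\sqrt N)_{\mu=1}^P$. Given $\sigma(0)$, the $x_\mu$ are i.i.d.\ and sub-Gaussian, with variance $\av{\sigma(0)^2}$. Hence
\begin{equation}
|m_N(0)-1|+\bigl||y|-\Delta\bigr|+\max_\mu|y_\mu|=\tO(N^{-1/2}).
\label{eq:y}
\end{equation}
The vector $y^{(i)}=y-\xi_i\sigma_i(0)/N$ does not depend on $\xi_i$, and
\[
u_i(0)=1+\xi_i\cdot y^{(i)}+\tO(N^{-1/2}),\qquad |y^{(i)}|=\Delta+\tO(N^{-1/2}).
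\]
By eq.~(\ref{eq:subg}), $\av{F(u(0))^2}=O_{\Pb}(1)$, and w.h.p.
\begin{equation}
\max_i|u_i(0)-1|\le L+1,\qquad \max_i|\sigma_i(1)|\le N^{1/p+o(1)}.
\label{eq:max}
\end{equation}
Removing two sites from $y$ and applying the central limit theorem shows that $(u_1(0),u_2(0))$ converges in law to $\nu\otimes\nu$. By exchangeability, the empirical law of $u(0)$ converges to $\nu$ in probability.

We claim that
\begin{equation}
|A^{\top}\sigma(1)|^2/N\to\alpha q=\Delta^2\quad\text{in probability}.
\label{eq:var1}
\end{equation}
Let $g$ be smooth and compactly supported with $\int g'd\nu=0$, and put $b_\mu=N^{-1/2}\sum_i\xi_i^\mu g(u_i(0))$. For $\mu\ne\lambda$, write $u(0)=\tilde u+(\xi^\mu x_\mu+\xi^\lambda x_\lambda)/\sqrt N$, where $\tilde u$ is independent of these two patterns. Taylor's formula gives
\[
b_\mu=\frac1{\sqrt N}\sum_i\xi_i^\mu g(\tilde u_i)+x_\mu\av{(\xi^\mu)^2g'(\tilde u)}+x_\lambda\av{\xi^\mu\xi^\lambda g'(\tilde u)}+O_{\Pb}(N^{-1/2}).
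\]
All four terms have bounded moments of every order, and the last three tend to zero. The conditional central limit theorem shows that $(b_\mu,b_\lambda)$ converges, with all moments, to a pair of independent centered normal variables of variance $\int g^2d\nu$. Therefore $N^{-1}\sum_\mu b_\mu^2\to\alpha\int g^2d\nu$ in mean square.

The condition $\int g'd\nu=0$ is equivalent to $\int(x-1)g\,d\nu=0$. This is a continuous linear condition in $L^2(\nu)$, and $f$ satisfies it. Hence such $g$ approximate $f$ in $L^2(\nu)$. Moreover $\av{(f-g)^2(u(0))}\to\int(f-g)^2d\nu$, because $f/F$ vanishes at infinity. Together with $\|A\|\le K$, this proves eq.~(\ref{eq:var1}).

\smallskip
{\it Step 2: the fields at time $1$.} For each site $i$, put
\[
\sigma^{(i)}_j=f(u_j(0)-J_{ji}\sigma_i(0))\quad(j\ne i),\qquad \sigma_i^{(i)}=0,\qquad h^{(i)}=J\sigma^{(i)}.
\]
Neither $\sigma^{(i)}$ nor $h_j^{(i)}$ with $j\neq i$ depends on $\xi_i$. For every $j$,
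\begin{equation}
u_j(1)=h^{(i)}_j+J_{ji}\sigma_i(1)+r^{(i)}_j,\qquad
r^{(i)}_j=\sum_{k\ne i}J_{jk}(\sigma_k(1)-\sigma_k^{(i)}).
\label{eq:cav}
\end{equation}
The middle term is $o_{\Pb}(1)$ by eqs.~(\ref{eq:basic}) and (\ref{eq:max}). For $k\ne i$ we have $|\sigma_k(1)-\sigma_k^{(i)}|\le K|J_{ki}|F(u_k(0))$. H\"older's inequality with exponents $(4,4,2)$ and the bound on $\|J\|$ give, respectively,
\begin{equation}
\max_j|r_j^{(i)}|=O_{\Pb}(1),\qquad |r^{(i)}|=\tO(1).
\label{eq:r}
\end{equation}
Taking $j=i$ in eq.~(\ref{eq:cav}) yields $u_i(1)=\xi_i\cdot A^{\top}\sigma^{(i)}/\sqrt N+O_{\Pb}(1)$. The vector $A^{\top}\sigma^{(i)}/\sqrt N$ does not depend on $\xi_i$. Its norm is $\Delta+o_{\Pb}(1)$, by eq.~(\ref{eq:var1}) and because $|\sigma(1)-\sigma^{(i)}|=o_{\Pb}(\sqrt N)$. Thus eq.~(\ref{eq:subg}) gives $\av{F(u(1))^2}=O_{\Pb}(1)$. Since $h_j^{(i)}-u_j(1)=O_{\Pb}(1)$, for each fixed $k$ we have w.h.p.
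\begin{equation}
\max_i\sum_{j\ne i}\ \sup_{|x|\le1}|f^{(k)}(h_j^{(i)}+x)|^2\le N\log N.
\label{eq:sq}
\end{equation}

\smallskip
{\it Step 3: the self-interaction of the finite network.} Define $\Gamma_N=\alpha\av{f'(u(1))}$. We show that
\begin{equation}
u_i(2)=\Gamma_N\sigma_i(1)+\tO(1).
\label{eq:key}
\end{equation}
Let $\gamma_n=\alpha^{n/2}\int z^nDz$. We first check that, for fixed $k$ and $n$ and $\beta_j=f^{(k)}(h_j^{(i)})$,
\begin{equation}
Q\equiv\sum_{j\ne i}\beta_jJ_{ij}^n=N^{-n/2}\gamma_n\sum_{j\ne i}\beta_j+\tO(N^{(1-n)/2}).
\label{eq:poly}
\end{equation}
Condition on all variables except $\xi_i$. We may assume that $\sum_j\beta_j^2\le N\log N$, that the other rows of $A$ form a matrix of norm at most $K$, and that $|J_{jj}|\le K\sqrt{\log N/N}$ for $j\ne i$. These conditions do not involve $\xi_i$, and w.h.p.\ they hold for all $i$.

The variable $\sqrt NJ_{ij}-N^{-1/2}$ is either a sum of $P$ independent signs divided by $\sqrt N$, or normal with variance $|\xi_j|^2/N$. In both cases $\E(\sqrt NJ_{ij})^n=\gamma_n+O(\sqrt{\log N/N})$. So the conditional mean of $Q$ satisfies eq.~(\ref{eq:poly}).

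As a polynomial in $\xi_i$, $Q$ has gradient $(n/N)\sum_j\beta_jJ_{ij}^{n-1}\xi_j$, whose mean squared norm is at most $KN^{1-n}\log N$. In the Gaussian case this bounds the variance of $Q$, by the Poincar\'e inequality. In the binary case we use the Efron--Stein inequality \cite{BLM}. Each of the $P$ discrete derivatives differs from the corresponding partial derivative by at most
\[
KN^{-2}\sum_{j\ne i}|\beta_j|(|J_{ij}|+2/N)^{n-2},
\]
and by zero if $n\le1$. This quantity has mean square at most $KN^{-n}\log N$, so the same variance bound holds.

A polynomial of degree $n$ in independent signs or normal variables satisfies $\|Q-\E Q\|_\rho\le\rho^{n/2}\|Q-\E Q\|_2$ for $\rho\ge2$ \cite{OD}. With $\rho=2\log N$, Markov's inequality gives eq.~(\ref{eq:poly}) with conditional failure probability at most $N^{-2}$. A union bound over $i$ completes the check.

Now put $M=\sigma_i(1)$. We remove $r^{(i)}$ and the term $j=i$ by the Cauchy--Schwarz inequality, using eqs.~(\ref{eq:basic}) and (\ref{eq:r}) and $\av{F(u(1))^2}=O_{\Pb}(1)$:
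\begin{align*}
u_i(2)&=\sum_{j\ne i}J_{ij}f(h_j^{(i)}+J_{ij}M)+\tO(1),\\
\Gamma_N&=\frac\alpha N\sum_{j\ne i}f'(h_j^{(i)}+J_{ij}M)+\tO(N^{-1/2}).
\end{align*}
Let $\omega=M/\sqrt N$ and $B_k^{(i)}=N^{-1}\sum_{j\ne i}f^{(k)}(h_j^{(i)})$. By eq.~(\ref{eq:max}) and $p>2$, there is a fixed $n_0\ge4$ such that w.h.p.\ $|\omega|^{n_0}\le N^{-1/2}$ for all $i$. We expand in $J_{ij}M$, apply eq.~(\ref{eq:poly}) to each term, and bound the remainders by eqs.~(\ref{eq:basic}) and (\ref{eq:sq}). The result is
\begin{align}
u_i(2)&=\sqrt N\sum_{k=0}^{n_0}\frac{\omega^k}{k!}\gamma_{k+1}B^{(i)}_k+\tO(1),\notag\\
\Gamma_N&=\alpha\sum_{k=0}^{n_0-1}\frac{\omega^k}{k!}\gamma_kB^{(i)}_{k+1}+\tO(N^{-1/2}).
\label{eq:series}
\end{align}
Since $\gamma_1=0$ and $\gamma_{k+1}=\alpha k\gamma_{k-1}$, the main term in the first line is $M$ times the main term in the second. This proves eq.~(\ref{eq:key}).

\smallskip
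{\it Step 4: $\Gamma_N$ is not too small.} Put $M_N=|f(L+\frac12)|$. For large $N$,
\begin{equation}
M_N\ge\varepsilon N^{1/p}e^{\kappa L}.
\label{eq:MN}
\end{equation}
We show that w.h.p.
\begin{equation}
|\Gamma_N|>\frac{M_N^2}{N\log N},\qquad \min_i\sigma_i(1)\le-M_N.
\label{eq:anti}
\end{equation}
Let $S=\{i:\sigma_i(0)=0\}$. Condition on $\sigma(0)$ and on the $\xi_j$ with $j\notin S$. This fixes $y$, and we may assume eq.~(\ref{eq:y}) and $|S|\ge(1-1/q)N/2$. For $i\in S$, the fields $u_i(0)=m_N(0)+\xi_i\cdot y$ are i.i.d.

We use the following theorem of Feller \cite{Feller}. For a sum of independent centered variables, each bounded by $\eta$ and with total variance one, the ratio of its upper tail at $x\ge0$ to $\Pb(z>x)$ tends to one uniformly as $\eta(1+x)^3\to0$. By this theorem in the binary case, and directly in the Gaussian case,
\begin{equation}
\Pb(u_i(0)>x)=(1+o(1))\,\Pb(1+\Delta z>x)\qquad(i\in S),
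\label{eq:cramer}
\end{equation}
uniformly for $L\le x\le L+3$.

Let $\pi_N=\Pb(\Delta z>L-\frac12)$. Then $N\pi_N\ge e^{L/2\Delta^2}/(KL)\to\infty$. Hence the set
\[
H=\{i\in S:\ L+\tfrac12<u_i(0)\le L+2\}
\]
has $(1+o_{\Pb}(1))|S|\pi_N$ elements. Since $f$ is negative and decreasing for large positive arguments, the second claim in eq.~(\ref{eq:anti}) follows.

Equation (\ref{eq:series}) gives
\[
\Gamma_N=\alpha B_1^{(i)}+\tfrac12\alpha^2B_3^{(i)}\omega^2+\tO(\omega^4+N^{-1/2}).
\]
For $2<p\le3$, eqs.~(\ref{eq:max}) and (\ref{eq:MN}) show that the error is $o_{\Pb}(M_N^2/(N\log N))$. Suppose that the first claim in eq.~(\ref{eq:anti}) fails. Then, outside an event of vanishing probability, every $i\in H$ satisfies
\begin{equation}
\Bigl|\alpha B_1^{(i)}+\frac{\alpha^2B_3^{(i)}}{2N}f(u_i(0))^2\Bigr|\le\frac{2M_N^2}{N\log N}.
\label{eq:bad}
\end{equation}
Here $B_1^{(i)}$ and $B_3^{(i)}$ do not depend on $\xi_i$, and $B_3^{(i)}\le-1$. On $[L+\frac12,L+2]$, the derivative of $f^2$ is at least $LM_N^2/K$. Given all variables except $\xi_i$, eq.~(\ref{eq:bad}) therefore confines $u_i(0)$ to a subinterval of length at most $K/(L\log N)$.

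The density of $1+\Delta z$ is at most $KL\pi_N$ there. By eq.~(\ref{eq:cramer}), the subinterval has probability $o(\pi_N)$, uniformly in its position. Markov's inequality shows that only $o_{\Pb}(N\pi_N)$ sites of $H$ satisfy eq.~(\ref{eq:bad}). W.h.p.\ this is fewer than $|H|$, which proves eq.~(\ref{eq:anti}).

\smallskip
{\it Step 5: divergence.} Put $Y=|\Gamma_N|\,|\min_i\sigma_i(1)|$, and let $\theta$ be the sign of $\Gamma_N$. By eqs.~(\ref{eq:MN}) and (\ref{eq:anti}) and $p\le3$, w.h.p.
\[
Y\ge\frac{\varepsilon^3N^{3/p-1}e^{3\kappa L}}{\log N}\ge e^{\kappa L},
\]
which exceeds every power of $\log N$. By eq.~(\ref{eq:max}), all $u_i(0)\ge-L$, so all $\sigma_i(1)\le|f(L)|=o(M_N)$. Equation (\ref{eq:key}) now shows that $\theta u_i(2)\le Y/4$ for all $i$, and that $\theta u_i(2)\le-Y/2$ for at least one $i$. As $f$ is odd,
\[
\theta m_N(3)\ge\frac{|f(Y/2)|}{N}-|f(Y/4)|\ge e^Y
\]
for large $N$. This proves Theorem 1 with $c=\sqrt2\kappa\Delta$.

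%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~

We turn to Theorem 2. As in refs.~\citen{Bolthausen}, \citen{BM} and \citen{Yang3}, we condition on the past, and as in ref.~\citen{Yang3} we control fluctuations by a Hermite expansion. The additional ingredient is to carry a density bound and a convergence rate through the induction together.

Let $1<r<2$ and $1/r+1/r'=1$. We say that random vectors $X_1,\dots,X_N$ {\it follow} a random vector $X$ if the two conditions below hold.

\smallskip\noindent
(D) There are a constant $K$ and events $\Omega$ of probability tending to one such that $\E[1_\Omega\phi(X_i)]\le K\E\phi(X)$ for all $i$ and all Borel $\phi\ge0$.

\smallskip\noindent
(L) If $\E|\phi(X)|^r<\infty$, then $N^{-1}\sum_i\phi(X_i)=\E\phi(X)+o_{\Pb}(N^{-1/r'})$.

\smallskip\noindent
By (D) and a union bound,
\begin{equation}
\E|\phi(X)|^k<\infty\quad\Longrightarrow\quad\max_i|\phi(X_i)|=o_{\Pb}(N^{1/k}).
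\label{eq:maxphi}
\end{equation}

\medskip\noindent
{\bf Lemma.} {\it Let the $X_i$ follow $X$, and let $\mathcal F$ be a $\sigma$-field for which they and $\Omega$ are measurable. Let $W\ge1$ be Borel with $\E W(X)^{r'}<\infty$. Suppose that, given $\mathcal F$, $(Z_1,\dots,Z_N)$ is Gaussian with means $b_i$, variances $\lambda_i$, and a covariance matrix whose norm is w.h.p.\ at most $2$. If
\[
\max_i\frac{|b_i|}{W(X_i)}+\max_i|\lambda_i-1|=o_{\Pb}(N^{-1/r'}),
\]
then the $(X_i,Z_i)$ follow $(X,z)$, where $z$ is independent of $X$.}

\medskip\noindent
{\it Proof.} Choose a deterministic $\delta=o(N^{-1/r'})$ that bounds the displayed quantity w.h.p. Let $\Omega'\in\mathcal F$ be the part of $\Omega$ where this bound holds, the covariance has norm at most $2$, and $\max_iW(X_i)\le N^{1/r'}$. By eq.~(\ref{eq:maxphi}), $\Pb(\Omega')\to1$.

Put $V(x,z)=W(x)(1+z^2)$. Independence gives $\E V(X,z)^{r'}<\infty$. On $\Omega'$ and for large $N$, we have $|b_i|\le1$, and the conditional density $\rho_i$ of $Z_i$ with respect to $Dz$ satisfies
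\[
|\log\rho_i(z)|=\Bigl|\frac{z^2}2-\frac{(z-b_i)^2}{2\lambda_i}-\frac{\log\lambda_i}2\Bigr|\le4\delta V(X_i,z).
\]
Consequently,
\begin{equation}
\rho_i\le2\quad\text{and}\quad|\rho_i-1|\le8\delta V\qquad\text{where }V\le N^{1/r'}.
\label{eq:ratio}
\end{equation}
On $\Omega'$, $|Z_i|$ is conditionally dominated in law by $1+2|z|$. By (D), the probability that $\Omega'$ occurs and some $V(X_i,Z_i)$ exceeds $N^{1/r'}$ is at most $KN\Pb(KV(X,z)>N^{1/r'})$, which tends to zero. After we remove this event from $\Omega'$, eq.~(\ref{eq:ratio}) gives (D) for the $(X_i,Z_i)$.

For (L), let $\E|\phi(X,z)|^r<\infty$, and put
\[
\phi_N=\phi\,1\{|\phi|\le N^{1/r},\ V\le N^{1/r'}\}.
\]
By eq.~(\ref{eq:maxphi}) for the $(X_i,Z_i)$, w.h.p.\ $\phi=\phi_N$ at all sites.

For a Gaussian vector with correlation matrix $\Sigma$,
\[
\mathrm{Var}\sum_i\psi_i(Z_i)\le\|\Sigma\|\sum_i\mathrm{Var}\,\psi_i(Z_i).
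\]
Indeed, the Hermite components of degree $k$ contribute a quadratic form in the $k$th entrywise power of $\Sigma$, and this power has norm at most $\|\Sigma\|$ by the Schur product theorem. On $\Omega'$ we have $\|\Sigma\|\le4$. By eq.~(\ref{eq:ratio}), (D) and dominated convergence,
\[
\E\Bigl[1_{\Omega'}\mathrm{Var}\Bigl(\sum_i\phi_N(X_i,Z_i)\Bigm|\mathcal F\Bigr)\Bigr]
\le KN\,\E[\phi^2;|\phi|\le N^{1/r}]=o(N^{2/r}).
\]
So the average of the $\phi_N(X_i,Z_i)$ is within $o_{\Pb}(N^{-1/r'})$ of its conditional mean.

Put $\bar\phi(x)=\int\phi(x,z)Dz$. Again by eq.~(\ref{eq:ratio}) and (D),
\[
\E\bigl[1_{\Omega'}\bigl|\E[\phi_N(X_i,Z_i)|\mathcal F]-\bar\phi(X_i)\bigr|\bigr]\le K\E|\phi-\phi_N|+K\delta\,\E|\phi|V .
\]
H\"older's inequality gives $\E|\phi|V<\infty$, and
\[
N^{1/r'}\E|\phi-\phi_N|\le\E[|\phi|^r;|\phi|>N^{1/r}]+\E[|\phi|V;V>N^{1/r'}]\to0 .
\]
The conditional mean is therefore $N^{-1}\sum_i\bar\phi(X_i)+o_{\Pb}(N^{-1/r'})$. Since $\E|\bar\phi(X)|^r<\infty$, (L) for the $X_i$ finishes the proof. $\square$

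\medskip
To apply the lemma, we use an adaptive form of the Bartlett decomposition of $AA^{\top}$. Let $e_0,e_1,\dots$ be obtained from $\sigma(0),\sigma(1),\dots$ by the Gram--Schmidt procedure, with $\av{e_se_t}=\delta_{st}$, and put $d_t=\av{e_t\sigma(t)}$. If $\sigma(t)$ lies in the span of the earlier $e_s$, we choose any new direction as a function of the past. Let $\Pi_t$ be the orthogonal projection onto the span of $e_0,\dots,e_t$.

Likewise, let $\hat e_0,\hat e_1,\dots\in\mathbb R^P$ be the Euclidean orthonormalization of $A^{\top}e_0,A^{\top}e_1,\dots$, and put $l_t=\sqrt NA\hat e_t$. Since $A^{\top}\sigma(t)$ lies in the span of $\hat e_0,\dots,\hat e_t$,
\begin{equation}
u(t)=m_N(t)\mathbf 1-\alpha_N\sigma(t)+\sum_{s\le t}\av{l_s\sigma(t)}\,l_s,\qquad \alpha_N=\frac{P+1}N .
\label{eq:bart}
\end{equation}

We reveal $A^{\top}e_0,A\hat e_0,A^{\top}e_1,A\hat e_1,\dots$ in this order. Each direction is determined by what was revealed before it. Hence the block of $A$ orthogonal to all directions used so far remains a matrix of independent $N(0,1/N)$ entries \cite{Bolthausen,BM}. Let $\mathcal F_t$ be generated by $\sigma(0)$ and this list up to $A^{\top}e_t$.

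The component of $A^{\top}e_t$ orthogonal to $\hat e_0,\dots,\hat e_{t-1}$ is standard normal in dimension $P-t$. Write its length as $\sqrt Na_t$, so that $a_t=\sqrt\alpha+O_{\Pb}(N^{-1/2})$. We have $\av{e_sl_t}=0$ for $s<t$ and $\av{e_tl_t}=a_t$. Thus
\begin{equation}
l_t=a_te_t+\zeta_t,\qquad \zeta_t\sim N(0,1-\Pi_t)\ \text{given }\mathcal F_t,\qquad \av{l_t\sigma(t)}=a_td_t .
\label{eq:l}
\end{equation}

The effective process has the same form. Take independent standard normal variables $z_0,z_1,\dots$, independent of $\sigma(0)$, and define recursively
\begin{equation}
u(t)=m(t)-\alpha\sigma(t)+\sum_{s\le t}\ef{l_s\sigma(t)}\,l_s,\qquad l_s=\sqrt\alpha\,e_s+z_s,
\label{eq:ideal}
\end{equation}
with $\sigma(t+1)=f(u(t))$. Here the Gram--Schmidt procedure uses $\ef{\cdots}$, and we put $\bar d_t=\ef{e_t\sigma(t)}$. By assumption $\bar d_0>0$. If $\bar d_t>0$, then $u(t)$ is conditionally normal with variance $\alpha\bar d_t^2$ given the past. Since $f$ is not almost everywhere constant, $\sigma(t+1)$ has positive conditional variance, and so $\bar d_{t+1}>0$.

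To identify eq.~(\ref{eq:ideal}) with the GFA, put
\[
w(t)=\alpha^{-1/2}\sum_{s\le t}\ef{l_s\sigma(t)}e_s,\qquad v(t)=\alpha^{-1/2}\sum_{s\le t}\ef{l_s\sigma(t)}z_s .
\]
Then $u=m+\sqrt\alpha v+\alpha(w-\sigma)$, and $v$ is Gaussian with covariance $R(t,s)=\ef{w(t)w(s)}$. Moreover,
\[
w(t)-\sigma(t)=\alpha^{-1/2}\sum_{s<t}\ef{z_s\sigma(t)}e_s .
\]
Hence the $w(s)$, $s<t$, form a basis of the span of $e_0,\dots,e_{t-1}$, and we can write $w(t)-\sigma(t)=\sum_{s<t}G(t,s)w(s)$. This means $w=(1-G)^{-1}\sigma$, which gives the formulas for $R$ and $\Gamma$. Multiplying by $w(s')$ and averaging gives the equation for $G$. So eq.~(\ref{eq:ideal}) is the solution of eqs.~(\ref{eq:gfa1}) and (\ref{eq:gfa2}).

We now take $r=3/2$ and $r'=3$. We show by induction that the histories $X_{i,t}=(\sigma_i(0),u_i(0),\dots,u_i(t-1))$ follow the effective history $X_t$ for $t\le T+1$. At $t=0$, (D) is trivial and (L) is the Marcinkiewicz--Zygmund law of large numbers.

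Assume the claim at some $t\le T$. Consider the list
\[
\mathcal L_t=(\mathbf 1,\sigma(0),\dots,\sigma(t),u(0),\dots,u(t-1)),
\]
whose entries at a site are Borel functions of its history. Let $W$ be the sum of their absolute values. The hypothesis of Theorem 2 and eq.~(\ref{eq:gfa1}) give $\ef{W^3}<\infty$. Products of two entries thus have finite moments of order $3/2$. By (L), the Gram matrix of $\mathcal L_t$ is within $o_{\Pb}(N^{-1/3})$ of its effective value. In particular $d_s\to\bar d_s>0$ for $s\le t$.

We solve eq.~(\ref{eq:bart}) successively for $l_0,\dots,l_{t-1}$, dividing by $a_sd_s$. Equations (\ref{eq:bart}) and (\ref{eq:l}) then give
\[
u(t)=(\text{a linear combination of }\mathcal L_t)+a_td_t\zeta_t .
\]
The coefficients and $d_t$ are functions of the Gram matrix, of $a_0,\dots,a_t$ and of $\alpha_N$. These functions do not depend on $N$ and are smooth near the limiting values. The same operations applied to eq.~(\ref{eq:ideal}) give $u(t)=\ell(X_t)+\sqrt\alpha\,\bar d_tz_t$, where $\ell$ is the linear combination with the limiting coefficients. The two sets of coefficients therefore differ by $o_{\Pb}(N^{-1/3})$.

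Given $\mathcal F_t$, the variables
\[
Z_i=\frac{u_i(t)-\ell(X_{i,t})}{\sqrt\alpha\,\bar d_t}
\]
are jointly Gaussian. Their means are $W(X_{i,t})\,o_{\Pb}(N^{-1/3})$ uniformly in $i$, and their covariance matrix is $(1+o_{\Pb}(N^{-1/3}))(1-\Pi_t)$. By eq.~(\ref{eq:maxphi}), w.h.p.
\[
\max_i(\Pi_t)_{ii}\le\frac KN\max_iW(X_{i,t})^2=o_{\Pb}(N^{-1/3}).
\]
The lemma applies and gives the claim at $t+1$. Its new event $\Omega$ is $\mathcal F_{t+1}$-measurable, so the induction continues. Condition (L) at time $T+1$ is the statement of Theorem 2.

%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~

We finally discuss the role of the retarded self-interaction. In Theorem 1, $\Gamma$ vanishes identically. The GFA and the SND therefore coincide at all times, and they fail together. By eq.~(\ref{eq:key}), the failure comes from the finite-size fluctuation of the term that the SND omits.

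Without the symmetry of the couplings this mechanism disappears. Replace $J$ by $J_{ij}=1/N+\sqrt{\alpha/N}\,g_{ij}$, where all $N^2$ variables $g_{ij}$ are independent and standard normal. The effective process of this network is eq.~(\ref{eq:gfa1}) with $\Gamma=0$ and $R=C$.

\medskip\noindent
{\bf Theorem 3.} {\it For this asymmetric network, let $f$ be Borel and not almost everywhere constant, and let $\ef{\sigma(0)^2}>0$. If $\sigma(0),\dots,\sigma(T)$ have finite effective moments of some order greater than two, then $m_N(t)\to m(t)$ and $C_N(t,s)\to C(t,s)$ in probability for $s,t\le T$.}

\medskip\noindent
{\it Proof.} Choose $1<r<2$ such that the moments of order $2r$ are finite. Equations (\ref{eq:bart}) and (\ref{eq:l}) are replaced by
\[
u(t)=m_N(t)\mathbf 1+\sqrt\alpha\sum_{s\le t}\av{e_s\sigma(t)}\zeta_s,\qquad \zeta_{s,i}=N^{-1/2}\sum_jg_{ij}e_{s,j},
\]
where $\zeta_t$ is a standard normal vector independent of the past. The effective process has the same form, and $\bar d_t>0$ as before. Eliminating $\zeta_0,\dots,\zeta_{t-1}$ expresses the conditional mean of $u(t)$ through $\mathbf 1,u(0),\dots,u(t-1)$ alone. The coefficients and $d_t$ are smooth functions of $m_N$ and $C_N$, so by (L) their errors are $o_{\Pb}(N^{-1/r'})$. We may take $W=1+\sum_{s<t}|u(s)|$, which has all moments because the effective fields are Gaussian. The lemma gives the induction step. $\square$

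\medskip
For $f_p$ and the initial state (\ref{eq:cue}), the Hebbian and the asymmetric network have the same effective process. When $2<p\le3$, only the asymmetric network obeys it.

Theorem 2 does not hold as stated in the binary case. If $\sigma_i(0)=\pm1$, all fields $u_i(0)$ are rational. Setting $f=0$ on the rationals then silences the network without changing the GFA. We have not determined which regularity assumption should be added there. In particular, we have not proved that the GFA is correct for $f_p$ with $p>3$ in the binary case.

In summary, the GFA of the continuous Hopfield model can be wrong at the third step for an odd entire transfer function, even though its solution exists at all times and has all moments of order below three. This happens for binary and Gaussian uncondensed patterns at every loading rate $0<\alpha\le0.22$. For Gaussian uncondensed patterns, finite third moments make the GFA exact at fixed times under the nondegeneracy assumptions of Theorem 2, so the exponent three is optimal in that case.

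%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~

\end{document}
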